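# HOW MANY SIZES FIT ALL: TIGHT BOUNDS FOR UNSEEN SUBMODEL SIZES IN FEDERATED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-heterogeneity federated learning (FL) trains a shared model at a few sizes, which we call tiers. FedMAP proposes to serve every other size by randomly thinning the model with a learned probabilistic mask. We determine how many tiers are needed before the largest tier loss bounds the loss at unseen sizes up to a constant. We consider squared loss, $d$ maskable units that contribute additively, and unseen capacities bounded away from 0 and 1. The tiers and the mask entries are bounded away from 0, and the logarithms of the entries differ by a factor of at most $R$, where $2\le R\le d^{1/4}$. For tiers fixed in advance, we prove matching upper and lower bounds throughout this range. The answer is $\Theta(\log d/\log\log d)$ for bounded $R$ and $\Theta(R\sqrt{\log d/\log R})$ for $R\ge\ln d$. If the tiers are chosen after seeing the mask, it falls to $\Theta(\log d\log R)$ for $R\ge\ln^3d$. Deterministic TopK extraction needs $\Theta(d)$ tiers.

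## 1 INTRODUCTION

In federated learning (McMahan et al., 2017), devices with different computation capacities train one model together. A standard way to accommodate them is to give each device a submodel that fits its budget (Diao et al., 2021; Horváth et al., 2021). Training then involves a handful of sizes, while deployment may call for many more.

FedMAP (Anonymous) addresses this mismatch by learning a survival probability for each parameter. To meet a budget, it thins the model repeatedly with these probabilities until the survivors fit. Its authors train at four sizes and report that an unseen size performs within the range of the two neighboring trained sizes. Their convergence analysis does not cover this observation.

We ask how far the observation can be turned into a guarantee. Random extraction helps for a specific reason. Large contributions that cancel at one size could spoil the next, but under random thinning they produce variance, which shows up in the trained losses. The question is how many trained sizes it takes to exclude every such cancellation.

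**Contribution.** The results concern additive models with squared loss, under the restrictions on masks and capacities in Section 3.

- We determine, up to constants, the number of fixed tiers needed to control unseen sizes (Theorem 3.4). The bounds hold for FedMAP's actual sampler, with its discrete rounds and hard budget.
- We show that a fixed number of tiers can fail at the training optimum. On a simple task, with fine thinning and bounded $R$, every near-optimal choice of weights and mask has loss $O(1/d)$ at the tiers and $\Omega(1)$ at an unseen size (Proposition 3.3).
- We give a rule for choosing tiers from the mask alone. It improves the dependence on $R$ exponentially and is optimal for $R\ge\ln^3d$ (Theorem 4.1).

## 2 RELATED WORKS

**Submodels of Unseen Sizes.** Good performance at untrained sizes has been observed for Matryoshka representations (Kusupati et al., 2022) as well as for FedMAP. The sandwich rule of Yu & Huang (2019) is motivated by the expectation that extreme widths bound intermediate ones. Rauba & van der Schaar (2025) bound the change in loss between nested ranks by the norms of the intervening components. Our guarantee uses the trained losses and assumes nothing about the weights. We know of no earlier upper or lower bound on the number of sizes that such a guarantee requires.

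**Random Masks and Survey Sampling.** The bias–variance decomposition for independent masks is familiar from dropout (Wager et al., 2013). A hard budget destroys independence, and in the limit of fine rounds the removed units form a successive sample (Rosén, 1972). Lemma B.1, which handles the dependence, is an averaged, nonasymptotic relative of the variance approximation of Hájek (1964).

**Polynomials on Grids.** Coppersmith & Rivlin (1992) and Rakhmanov (2007) bound polynomials between equally spaced points. Platte et al. (2011) derive limits on recovering analytic functions from such samples. We use classical tools from this area, namely Bernstein's inequality, weights with zeros of high order, and localized kernels. In our problem the mask determines both the functions and the positions of the samples.

## 3 PRELIMINARY AND THEORETICAL ANALYSIS ON UNSEEN SIZES

Consider a model with $d$ maskable units. For fixed weights, let $F(\mathcal M)$ be its global loss under the mask $\mathcal M\in\{0,1\}^d$.

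**Mask Generation.** Given $p\in(0,1)^d$ and a capacity $\gamma\in(0,1]$, Algorithm 2 of FedMAP starts from $\mathcal M=\mathbf 1$ and repeats $\mathcal M\sim\mathrm{Bern}(p\odot\mathcal M)$ while $\|\mathcal M\|_1>\gamma d$. Let $L(\gamma)$ be the expected loss of its output. When the tiers share a data distribution, the training objective at $p$ is a weighted average of $L$ over the tiers.

Fix $a\in(0,1/8]$. The tiers form a finite nonempty set $\Gamma\subset[a,1]$, and the unseen capacities range over $[2a,1-2a]$. The smallest tier in FedMAP's vision experiments is $1/64$. Unless stated otherwise, the positive constants $c,C$ depend only on $a$, and $d$ is sufficiently large in terms of $a$.

**Assumption 3.1** (Additive Squared Loss). *There are vectors $v_1,\dots,v_d,y$ in a real Hilbert space such that $F(\mathcal M)=\|\sum_j\mathcal M_jv_j-y\|^2$.*

This covers linear models with masked weights and two-layer networks with masked neurons, for any activation and any trained weights. In these cases $v_j$ is the function computed by unit $j$. Taking $y$ to be the regression function makes $F$ the excess loss.

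**Assumption 3.2** (Bounded Spread). *The mask belongs to*
$$\mathcal P_R=\Big\{p\in[2a,1)^d:\ \max_j\ln(1/p_j)\le R\min_j\ln(1/p_j)\Big\},\qquad 2\le R\le d^{1/4}.$$

The condition $p_j\ge2a$ keeps a typical round from jumping over the whole range of capacities.

Let $K(\Gamma,p)\in[0,\infty]$ be the smallest factor such that, for all losses in Assumption 3.1,
$$\sup_{\gamma\in[2a,1-2a]}L(\gamma)\le K(\Gamma,p)\,\Lambda,\qquad \Lambda:=\max_{\gamma\in\Gamma}L(\gamma).\tag{1}$$

**Case study: Learning a constant.** Take a linear model whose features and label all equal one, so that $F(\mathcal M)=(\sum_j\mathcal M_jx_j-1)^2$. We use fine rounds, so that the sampler fills its budget up to $O(1)$ units in expectation.

**Proposition 3.3.** *Fix $R\ge2$ and a set $\Gamma$ with at least two points in $[a,1-a]$. Consider weights $x\in\mathbb R^d$ and masks $p\in\mathcal P_R$ with all $p_j\ge e^{-1/d}$.*

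1. *Some pair $(x,p)$ has $\Lambda=O(1/d)$.*
2. *For every $B>0$ there is $c'=c'(a,R,\Gamma,B)>0$ such that, for large $d$, every pair with $\Lambda\le B/d$ has $L(\gamma)\ge c'$ at some $\gamma\in[2a,1-2a]$.*

Thus better optimization cannot replace additional tiers. To state how many are needed, define
$$m_*(d,R)=\begin{cases}\sqrt{\dfrac R{\ln R}}\ \dfrac{\ln d}{\ln(e\ln d/R)},&R\le\ln d,\\[3mm] R\sqrt{\dfrac{\ln d}{\ln R}},&R\ge\ln d.\end{cases}\tag{2}$$

**Theorem 3.4.** *Let $2\le R\le d^{1/4}$.*

1. *Suppose that $\Gamma$ contains $a$ and $1-a$ and has no gap longer than $c/m_*$ between them. Then $K(\Gamma,p)\le C$ for every $p\in\mathcal P_R$.*
2. *For every $\Gamma\subset[a,1]$ with $|\Gamma|\le c\,m_*$, some $p\in\mathcal P_R$ has $K(\Gamma,p)\ge\exp(c\sqrt{\ln d})$.*

**Corollary 3.5.** *The number of fixed tiers needed to keep $K$ below a sufficiently large constant on $\mathcal P_R$ is $\Theta(m_*)$, and equal spacing attains it. This number is $\Theta(\log d/\log\log d)$ for fixed $R$, and $\Theta(R)$ for $R=d^\theta$ with fixed $\theta\in(0,1/4]$.*

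**Remark 3.6.** For fixed $R$, the two tiers $a$ and $1-a$ already give $K=O(d)$ by Lemma B.3. The order $d$ in Proposition 3.3 is therefore tight when these tiers are present. Part 2 of Theorem 3.4 limits what the tier losses can certify. Unlike Proposition 3.3, it does not assert that training must find the bad weights.

## 4 CHOOSING THE TIERS FROM THE MASK

Theorem 3.4 charges roughly $R$ tiers when the mask has a large spread. This section explains where that cost comes from and how the server can avoid it.

### 4.1 THINNING AS A PROCESS IN TIME

Write $p_j=e^{-h\lambda_j}$, with rates $\lambda_j\in[1/R,1]$ and round length $0<h\le\ln(1/(2a))$. Give unit $j$ an independent exponential lifetime $T_j$ of rate $\lambda_j$, and put
$$N(t)=\sum_j\mathbf 1_{\{T_j>t\}},\qquad X(t)=\sum_j\mathbf 1_{\{T_j>t\}}v_j-y.$$
Let $\sigma_\gamma$ be the first time that $N(t)\le\gamma d$, and let $\tau_\gamma$ be $\sigma_\gamma$ rounded up to a multiple of $h$. By memorylessness, $L(\gamma)=\mathbb E\|X(\tau_\gamma)\|^2$.

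With $q_j(t)=e^{-\lambda_jt}$ and $w_j=q_j(1-q_j)$, the mean size, the bias and the variance are
$$g(t)=\frac1d\sum_jq_j(t),\qquad b(t)=\sum_jq_j(t)v_j-y,\qquad V(t)=\sum_jw_j(t)\|v_j\|^2.$$
Tier $\gamma$ probes the process near the time $t_\gamma=g^{-1}(\gamma)$.

The upper bounds have three steps. The tier losses bound $V$. In turn, $V$ bounds the high derivatives of $b$, so $b$ is locally close to a polynomial of degree $O(\log d)$. Finally, this polynomial is controlled by its values near the tier times.

A mask with a large spread can make $g$ almost flat, so that a long time interval contains few tier times. The remedy is to space the tiers in time.

### 4.2 ALGORITHM DESIGN

> **Algorithm 1** TierSelection
>
> **Input:** probabilistic mask $p$, smallest capacity $a$.
>
> 1. Let $\bar g(s)=\frac1d\sum_jp_j^s$, and solve $\bar g(s_-)=1-a$ and $\bar g(s_+)=a$.
> 2. Let $s_i=s_-(1+c/\ln d)^i$ for $i\ge0$.
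> 3. **Return** $\Gamma(p)=\{\bar g(s_i):s_i<s_+\}\cup\{a\}$.

The rule uses neither weights nor data. FedMAP holds $p$ fixed while it updates the weights, so the tiers can be recomputed at the start of each such phase. A client can train any tier up to its own capacity.

**Theorem 4.1.** *Let $2\le R\le d^{1/4}$.*

1. *For every $p\in\mathcal P_R$, Algorithm 1 returns at most $C\ln d\ln R$ tiers, and $K(\Gamma(p),p)\le C$.*
2. *If $R\ge\ln^3d$, there is a single $p\in\mathcal P_R$ such that every $\Gamma\subset[a,1]$ with $|\Gamma|\le c\ln d\ln R$ has $K(\Gamma,p)\ge d^c$.*

## 5 THE ROLES OF SAMPLING AND ADDITIVITY

FedMAP also considers TopK extraction, which keeps the $\lfloor\gamma d\rfloor$ units with the largest $p_j$, with ties broken in a fixed order. Two elementary examples show that the guarantees need both random extraction and a restriction on the architecture.

**Proposition 5.1.** *If $|\Gamma|<(1-4a)d-1$, no finite factor satisfies (1) in either of the following settings:*

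1. *TopK extraction under Assumption 3.1, for any $p$;*
2. *thinning with arbitrary equal probabilities, when the masked layer is followed by an unmasked hidden ReLU layer.*

*Proof.* Choose an integer $k\in[2ad,(1-2a)d]$ that differs from $\lfloor\gamma d\rfloor$ for all $\gamma\in\Gamma$.

For TopK, number the units by rank and take $v_k=1$, $v_{k+1}=-1$, with $y$ and all other $v_j$ zero. The loss is one at size $k$ and zero at every other size.

In the second setting, let each masked unit output one. Three ReLUs compute $\max\{0,1-|\|\mathcal M\|_1-k|\}$. Take the label zero and let $p_j\uparrow1$. The sampled size tends to $\lfloor\gamma d\rfloor$, so $\Lambda\to0$ and $L(k/d)\to1$. ∎

This is consistent with the higher accuracy that FedMAP reports for TopK. Sampling pays a variance term in its loss, and that term is what yields the guarantee.

## 6 CONCLUSION

For additive least-squares models and masks of bounded spread, one training can control all interior sizes. Order $\log d/\log\log d$ tiers are necessary and sufficient. For masks of large spread, choosing the tiers from the mask reduces the dependence on the spread from nearly linear to logarithmic. The results are asymptotic and the constants are not optimized. Spreads above $d^{1/4}$, capacities near the endpoints, and other losses remain open.

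## A BASIC ESTIMATES FOR THINNING

The function $g$ is decreasing and convex, with
$$g/R\le|g'|\le\min\{g,1/t\},\qquad|g''|\le|g'|.\tag{3}$$
Put $t_-=t_{1-a}$ and $t_+=t_a$. Then $a\le t_-<t_+\le R\ln(1/a)$. For $\gamma\in[a,1]$ we have $g\ge a/e$ on $[0,t_\gamma+1]$, so
$$|g(s)-\gamma|\ge\frac a{eR}\min\{1,|s-t_\gamma|\}\qquad(s\ge0).\tag{4}$$

Let $\mathcal E$ be the event $\sup_t|N(t)/d-g(t)|\le d^{-1/3}$. Apply Hoeffding's inequality at the times where $dg(t)$ is an integer, and use monotonicity between them. This gives $\mathbb P(\mathcal E^c)\le2d\exp(-d^{1/3}/2)$. Since $R\le d^{1/4}$,
$$d\,e^{CR}\,\mathbb P(\mathcal E^c)=o(1).\tag{5}$$

Set $\eta=2eRd^{-1/3}/a=O(d^{-1/12})$. By (4), on $\mathcal E$ every $\gamma\in[a,1-a]$ satisfies
$$\sigma_\gamma\in(t_\gamma-\eta,t_\gamma+\eta],\qquad\tau_\gamma\in I_\gamma:=(t_\gamma-\eta,t_\gamma+\eta+h].\tag{6}$$

Write $W=\sum_jw_j$. The following facts hold for $t\in[t_-,t_+]$. They follow from $1/R\le\lambda_j\le1$, $h\le C$ and the concavity of $s\mapsto1-e^{-\lambda_js}$.

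- $w_j(s)\asymp w_j(t)$ if $s\ge a/2$ and $|s-t|\le C$.
- $w_j(s)\le2w_j(t)$ if $t\le s\le2t$.
- $w_j(t)\ge e^{-CR}$ and $cd/R\le W(t)\le d$.
- For $t'\ge t$,
$$\mathbb P(t-\eta<T_j\le t'+\eta+h)\le C(t'/t)\,w_j(t).\tag{7}$$

**Lemma A.1.** *Let $Z=X-b$. For $0\le s_0<s_1\le\infty$,*
$$\mathbb E\sup_{s_0\le s\le s_1}\|Z(s)-Z(s_0)\|^2\le16\sum_j\mathbb P(s_0<T_j\le s_1)\|v_j\|^2.$$

*Proof.* Symmetrization bounds the left side by $4\,\mathbb E\sup_s\|\sum_j\epsilon_j\mathbf 1_{\{s_0<T_j\le s\}}v_j\|^2$, with independent signs $\epsilon_j$. Given the lifetimes, these are the partial sums of a Rademacher series. Doob's inequality contributes another factor of four. ∎

**Lemma A.2.** *Let $\gamma\in[a,1-a]$. Some $s\in I_\gamma$ has $\|b(s)\|^2\le C(L(\gamma)+V(t_\gamma))$. Moreover,*
$$L(\gamma)\le2\sup_{I_\gamma}\|b\|^2+CV(t_\gamma)+\mathbb P(\mathcal E^c)\max F.$$

*Proof.* Lemma A.1, (7) and $\mathbb E\|Z(s)\|^2=V(s)$ give $\mathbb E\sup_{I_\gamma}\|Z\|^2\le CV(t_\gamma)$. Both claims now follow from $X=b+Z$, (6) and $\mathbb P(\mathcal E)\ge1/2$. ∎

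**Lemma A.3.** *If $v_j,y$ are scalars and $h\le1/d$, then for $\gamma\in[a,1]$,*
$$\Big|\sqrt{L(\gamma)}-|b(t_\gamma)|\Big|\le4\|v\|_2+CR\|v\|_1/\sqrt d.$$

*Proof.* Lemma A.1 bounds the $L^2$ norm of $Z(\tau_\gamma)$ by $4\|v\|_2$, and that of $\sup|N/d-g|$ by $4/\sqrt d$. Almost surely $N(\sigma_\gamma)=\lfloor\gamma d\rfloor$, so
$$|g(\tau_\gamma)-\gamma|\le\sup|N/d-g|+1/d+h.$$
Finally, (4) gives $|b(s)-b(t_\gamma)|\le\|v\|_1\min\{1,|s-t_\gamma|\}\le CR\|v\|_1|g(s)-\gamma|$. Take $s=\tau_\gamma$ and use the triangle inequality in $L^2$. ∎

## B THE TIER LOSSES CONTROL THE VARIANCE

A hard budget can hide variance. If all $v_j$ are equal, a submodel of fixed size is not random at all. We show that one tier controls everything except this common component, and that a second tier controls the rest. For weights $w_j$ with sum $W$, write
$$V^\circ=\min_u\sum_jw_j\|v_j-u\|^2=\frac1W\sum_{i<j}w_iw_j\|v_i-v_j\|^2.\tag{8}$$

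**Lemma B.1.** *Let $B_j$ be independent Bernoulli variables with means $\pi_j$ and variances $w_j>0$. Put $N=\sum_jB_j$ and $Y=\sum_jB_jv_j$. Then*
$$\mathbb E\|Y-\mathbb E[Y\mid N]\|^2\ge(1-1/W)V^\circ.$$

*Proof.* By expanding in an orthonormal basis, we may take the $v_j$ to be scalars. Subtracting a common value from them changes neither side, so assume $\sum_jw_jv_j=0$. Then $\operatorname{Var}Y=V^\circ$.

Let $\phi(N)=\mathbb E[Y\mid N]-\mathbb EY$. With $\nabla$ the forward difference, put
$$\phi_j=\mathbb E\nabla\phi(N-B_j),\qquad\phi_{ij}=\mathbb E\nabla^2\phi(N-B_i-B_j).$$
Conditioning on the other coordinates gives
$$\mathbb E[(B_j-\pi_j)\phi]=w_j\phi_j,\qquad\mathbb E[(B_i-\pi_i)(B_j-\pi_j)\phi]=w_iw_j\phi_{ij},\qquad\phi_i-\phi_j=(\pi_j-\pi_i)\phi_{ij}.$$
Bessel's inequality gives $\sum_{i<j}w_iw_j\phi_{ij}^2\le\mathbb E\phi^2$. By the identity in (8), $\min_u\sum_jw_j(\phi_j-u)^2\le\mathbb E\phi^2/W$. Since $\sum_jw_jv_j=0$, Cauchy–Schwarz yields
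$$\mathbb E\phi^2=\mathbb E[Y\phi]=\sum_jw_jv_j\phi_j\le\sqrt{V^\circ\,\mathbb E\phi^2/W}.$$
Thus $\mathbb E\phi^2\le V^\circ/W$. The left side of the lemma equals $V^\circ-\mathbb E\phi^2$. ∎

**Lemma B.2.** *Let $\gamma>\gamma'$ be tiers in $[a,1-a]$, with times $t<t'$. If*
$$\Delta:=d\big(g(t+\eta+h)-g(t'-\eta)\big)-2d^{2/3}>0,$$
*then*
$$V(t)\le C\Lambda\left[1+\Big(\frac{t'W(t)}{t\Delta}\Big)^2\right].$$

*Proof.* Let $W$, $V^\circ$ and the minimizer $u$ in (8) refer to the weights $w_j(t)$. Then $V(t)=V^\circ+W\|u\|^2$.

*Step 1: $V^\circ\le CL(\gamma)$.* Let $D=\{j:T_j\in I_\gamma\}$. Each $j$ lies outside $D$ independently, with probability at least $e^{-2\eta-h}\ge c$. Condition on $D$ and $(T_j)_{j\in D}$. The variables $B_j=\mathbf 1_{\{T_j>t+\eta+h\}}$, $j\notin D$, are then independent, with variances
$$\tilde w_j=\frac{q_j(t+\eta+h)\,(1-q_j(t-\eta))}{\mathbb P(j\notin D)^2}\asymp w_j(t).$$

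Define $W_D$ and $V_D^\circ$ from $(\tilde w_j)_{j\notin D}$. The two forms in (8) give $V_D^\circ\le CV^\circ$ and $\mathbb EV_D^\circ\ge cV^\circ$. Also $\operatorname{Var}W_D\le\mathbb EW_D$ and $\mathbb EW_D\ge cd/R$, so $\mathbb P(W_D<2)=o(1)$.

Let $Y=\sum_{j\notin D}B_jv_j$, and let $\mathcal F$ be generated by $D$, $(T_j)_{j\in D}$ and $\sum_{j\notin D}B_j$. By Lemma B.1,
$$\mathbb E\operatorname{Var}(Y\mid\mathcal F)\ge\tfrac12\mathbb E\big[V_D^\circ\mathbf 1_{\{W_D\ge2\}}\big]\ge cV^\circ.$$
Pointwise, $\operatorname{Var}(Y\mid\mathcal F)\le(\sum_j\|v_j-u\|)^2\le de^{CR}V^\circ$.

The event $\mathcal A=\{N(t-\eta)>\gamma d\ge N(t+\eta)\}$ belongs to $\mathcal F$ and contains $\mathcal E$. On $\mathcal A$, both $\tau_\gamma$ and $X(\tau_\gamma)-Y$ are determined by $\mathcal F$. By (5),
$$L(\gamma)\ge\mathbb E[\mathbf 1_{\mathcal A}\operatorname{Var}(Y\mid\mathcal F)]\ge(c-o(1))V^\circ.$$

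*Step 2: the common component.* We have
$$X(\tau_\gamma)-X(\tau_{\gamma'})=\big(N(\tau_\gamma)-N(\tau_{\gamma'})\big)u+\sum_{j:\ \tau_\gamma<T_j\le\tau_{\gamma'}}(v_j-u).$$
On $\mathcal E$, the coefficient of $u$ is at least $\Delta$. Take expected norms on $\mathcal E$ and use (6), (7), Cauchy–Schwarz and Step 1:
$$\tfrac12\Delta\|u\|\le2\sqrt\Lambda+C\frac{t'}t\sum_jw_j(t)\|v_j-u\|\le C\frac{t'}t\sqrt{W\Lambda}.$$
Substituting into $V(t)=V^\circ+W\|u\|^2$ finishes the proof. ∎

Call $\Gamma$ *regular* if it contains $a$ and $1-a$, and consecutive tier times in $[t_-,t_+]$ have ratio at most $5/4$. Put $J=[t_-,t_{3a/2}]$.

**Lemma B.3.** *If $a,1-a\in\Gamma$, then $\max F\le de^{CR}\Lambda$. If $\Gamma$ is regular, then $V(s)\le C\Lambda$ for all $s\in J$ with $s\ge10h/a$.*

*Proof.* Apply Lemma B.2 to the tiers $1-a$ and $a$. Since $g(t_-+h)\ge e^{-h}(1-a)\ge7a/4$, we have $\Delta\ge ad/2$. Thus $V(t_-)\le CR^2\Lambda$, and $\sum_j\|v_j\|^2\le e^{CR}\Lambda$. Lemma A.2 gives a time $s$ with $\|b(s)\|^2\le CR^2\Lambda$. The first claim follows from $F(\mathcal M)\le2\|b(s)\|^2+2d\sum_j\|v_j\|^2$.

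For the second claim, take a tier time $t\in[4s/5,s]\cap J$. Then $V(s)\le2V(t)$ and $h\le at/8$. There are two cases.

- If $2t\le t_+$, take a tier time $t'\in[3t/2,2t]$. Then
$$\Delta\ge e^{-\eta-h}\sum_jq_j(t)(1-e^{-\lambda_jt/4})-2d^{2/3}\ge cW(t),$$
where we used $W(t)\ge cd^{3/4}$.
- Otherwise take $t'=t_+<2t$. By (3), $g(t+\eta+h)\ge3a/2-\eta-a/8$, so $\Delta\ge ad/4\ge cW(t)$.

In both cases Lemma B.2 gives $V(t)\le C\Lambda$. ∎

## C PROOFS OF THE UPPER BOUNDS

We use Bernstein's inequality: a trigonometric polynomial $G$ of degree at most $\nu$ satisfies $\|G'\|_\infty\le\nu\|G\|_\infty$.

**Lemma C.1.** *Let $0<\ell\le r$, and let $\nu\ge\sqrt{r/\ell}$ be an integer. Suppose that $\mathcal T$ meets every closed subinterval of $[t-\ell,t+r]$ of length $\sqrt{\ell r}/(1100\nu)$. Then every Hilbert-valued polynomial $P$ of degree at most $\nu$ satisfies $\|P(t)\|\le\frac65\sup_{\mathcal T}\|P\|$.*

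*Proof.* Applying a linear functional reduces the claim to scalar $P$. Put $k=\lceil\sqrt{r/\ell}\rceil\le\nu$, $\kappa=\lceil\nu/k\rceil$ and $\theta_0=\pi/(2k)$. The map
$$\psi(\theta)=t+r\big(\sin^2(\theta/2)-\sin^2(\theta_0/2)\big)$$
takes values in $[t-\ell,t+r]$. The trigonometric polynomial $G(\theta)=P(\psi(\theta))\sin^\kappa(k\theta)$ has degree at most $3\nu$ and even modulus, and $G(\theta_0)=P(t)$.

It vanishes to order $\kappa$ at $0$ and $\pi$. By Taylor's theorem and Bernstein's inequality,
$$|G(\theta)|\le\frac{(3\nu|\theta|)^\kappa}{\kappa!}\|G\|_\infty\le(9k|\theta|)^\kappa\|G\|_\infty,$$
and likewise around $\pi$. So $|G|$ attains its maximum at some $\theta_*\in[\frac1{9k},\pi-\frac1{9k}]$.

On $|\theta-\theta_*|\le1/(18\nu)$, we have $|G|\ge\frac56\|G\|_\infty$ and $\psi'\ge r/(18\pi k)$. The image of this interval has length at least $r/(162\pi k\nu)\ge\sqrt{\ell r}/(1100\nu)$. It therefore contains a point $s\in\mathcal T$, and $|P(s)|\ge\frac56\|G\|_\infty\ge\frac56|P(t)|$. ∎

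**Lemma C.2.** *Let $\Gamma$ be regular, let $\gamma\in[2a,1-2a]$, and put $t=t_\gamma$. Let $\Omega=[t-\ell,t+r]\subset J$ with $0<\ell\le\min\{r,t/2\}$, and let $\nu\ge\sqrt{r/\ell}$ be an integer. Put $\delta=a\sqrt{\ell r}/(20000\nu)$. Suppose that:*

1. *on $\Omega$, $b$ is within $C\sup_\Omega\sqrt V$ of a polynomial of degree at most $\nu$;*
2. *$\delta\ge\eta$, and every closed subinterval of $\Omega$ of length $\delta$ contains a tier time.*

*Then $L(\gamma)\le C\Lambda$.*

*Proof.* By Lemma B.3 and (5), the event $\mathcal E^c$ contributes $o(1)\Lambda$ to $L(\gamma)$. Note also that $\delta\le a\ell/20000$.

*Coarse rounds, $h>4\delta$.* Take tiers with times in $[t-\delta,t]$ and $[t,t+\delta]$. On $\mathcal E$, their crossing times enclose $\sigma_\gamma$ and differ by at most $2\delta+2\eta<h$. After rounding, $\tau_\gamma$ equals the stopping time of one of these two tiers. Hence $L(\gamma)\le(2+o(1))\Lambda$.

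*Fine rounds, $h\le4\delta$.* Every $s\in\Omega$ satisfies $s\ge t/2\ge10h/a$, so $V\le C\Lambda$ on $\Omega$ by Lemma B.3. Every subinterval of $\Omega$ of length $7\delta$ contains $I_{\gamma'}$ for some tier $\gamma'$. By Lemma A.2, it contains a point where $\|b\|\le C\sqrt\Lambda$.

Each $s\in I_\gamma$ has $|s-t|\le5\delta$, so $[s-\ell/2,s+r/2]\subset\Omega$. Since $7\delta\le\sqrt{\ell r}/(2200\nu)$, Lemma C.1 applies on this interval to the polynomial in condition 1. It gives $\|b(s)\|\le C\sqrt\Lambda$. The second part of Lemma A.2 completes the proof. ∎

To check condition 1, use Cauchy–Schwarz and $e^z-1\ge\max\{z,z^{2\nu}/(2\nu)!\}$. For $\nu\ge1$,
$$\|b^{(\nu)}(s)\|\le\Big(V(s)\sum_j\frac{\lambda_j^{2\nu}}{e^{\lambda_js}-1}\Big)^{1/2}\le\sqrt{dV(s)}\,\min\big\{s^{-1/2},\ \nu!\,(2/s)^\nu\big\}.\tag{9}$$

For both parts of Theorem 3.4, put
$$U=\min\{R,\ln d\},\qquad\xi=\frac{\ln d}U,\qquad n=\frac{\ln d}{1+\ln\xi}.$$
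Since $1+\ln\xi\le\min\{\xi,2\sqrt\xi\}$,
$$m_*=\frac{Rn}{\sqrt{U\ln R}}\ge R,\qquad n\ge U\ge\ln R,\qquad n\ge\tfrac12U\sqrt\xi.\tag{10}$$

**Proof of Theorem 3.4, part 1.** By (3) and (10), consecutive tier times in $[t_-,t_+]$ differ by at most $c/a$. Thus $\Gamma$ is regular if $c$ is small.

Fix $\gamma\in[2a,1-2a]$, and put $t=t_\gamma$ and $\rho=|g'(t)|$. We claim that there is a window $\Omega=[t-\ell,t+r]\subset J$ with $c\le\ell\le r\le U$, $\ell\le t/2$, and
$$\sqrt{\ell r}\,\min_\Omega|g'|\ge c\,\frac{\sqrt{U\ln R}}R=c\,\frac n{m_*}.\tag{11}$$

If $\rho>R^{-1/4}$, take $\ell=r=a/2$. By (3), $\Omega\subset J$ and $|g'|\ge\rho/e$ on $\Omega$. This gives (11), since $\sqrt{U\ln R}/R\le CR^{-1/4}$.

Now let $\rho\le R^{-1/4}$. By (3), $a\le g(t_-)-g(t)\le\min\{t-t_-,\rho e^{t-t_-}\}$, so $t-t_-\ge c\ln R$. Take $\ell$ to be a small constant multiple of $\ln R$, so that $\ell\le(t-t_-)/2$, $\ell\le U$ and $\rho\ell\le a/4$.

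- If $t+U\in J$, take $r=U$. Then (11) follows from $|g'|\ge a/R$.
- Otherwise, note that $\int_{t+\ell}^{t_{3a/2}}|g'|\ge a/4$, whereas $\int_0^U(rU)^{-1/2}\,dr=2$. Hence some $r\in[\ell,t_{3a/2}-t]$ has $|g'(t+r)|\ge a/(8\sqrt{rU})$. This gives (11), because $|g'|$ decreases and $U\le R$.

Take $\nu=\lceil10n\rceil$. It exceeds $\sqrt{r/\ell}$ for large $d$, since $r/\ell\le Cn$ and $n\to\infty$. By (10),
$$U^\nu/\nu!\le(eU/\nu)^\nu\le(e\xi)^{-5n}=d^{-5}.$$
Taylor's theorem at $t$ and (9) give condition 1 of Lemma C.2.

Next, $\delta\ge c/\ln d\ge\eta$. By (11), $g$ maps each subinterval of $\Omega$ of length $\delta$ onto an interval of length at least a constant times $1/m_*$. This interval contains a tier if the gap constant in the theorem is small enough. So condition 2 holds, and Lemma C.2 applies. ∎

**Proof of Theorem 4.1, part 1.** Since $\bar g(s)=g(hs)$, the tier times are $t_+$ and a geometric progression from $t_-$ with ratio $1+c/\ln d$. Thus $\Gamma(p)$ is regular. Its size is at most $C\ln d\ln R$, because $t_+/t_-\le CR$.

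For $t=t_\gamma$, take $\ell=r=at/4$ and $\nu=\lceil\ln d\rceil$. The bound $|g'(s)|\le1/s$ gives $\Omega\subset J$. By (9), the Taylor remainder on $\Omega$ is at most
$$\sqrt d\,\Big(\frac{2r}{t-\ell}\Big)^\nu\sup_\Omega\sqrt V\le\sqrt d\,a^\nu\sup_\Omega\sqrt V\le\sup_\Omega\sqrt V.$$
Finally, $\delta\asymp t/\ln d$. It exceeds $\eta$, and it exceeds the gaps between tier times around $\Omega$ if the constant in Algorithm 1 is small. Lemma C.2 applies. ∎

## D PROOFS OF THE LOWER BOUNDS

Throughout this appendix, $h=1/d$, $y=0$, and the $v_j$ are scalars.

A *group* is a set of at least $\sqrt d$ units with a common rate. Suppose that the mask contains disjoint groups with rates $\mu_i$. We realize a bias $b(t)=\sum_ic_ie^{-\mu_it}$ by dividing $c_i$ equally within group $i$ and setting all other $v_j$ to zero. If $\sum_i|c_i|\le d^{1/8}$, Lemma A.3 gives
$$\Big|\sqrt{L(\gamma)}-|b(t_\gamma)|\Big|\le Cd^{-1/8}\qquad(\gamma\in[a,1]).\tag{12}$$
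We also use an elementary fact: for any $s_0$, the average of $\ln|s-s_0|$ over an interval of length $\omega$ is at least $\ln(\omega/(2e))$.

**Lemma D.1.** *Let $I\subset[0,\pi]$ be an interval of length $2\omega$, with $0<\omega\le1$. Let $k\ge1$ be an integer, and let $\Theta\subset[0,\pi]$ have at most $k$ points in $I$. There is an even trigonometric polynomial $G$ of degree at most $502k/\omega$ with*
$$\|G\|_\infty\le2e^{3k},\qquad\max_I|G|\ge\tfrac12,\qquad|G|\le2e^{-2k}\ \text{ on }\Theta.$$
*Moreover, let $\nu\ge502k/\omega$ be an integer and let $0<\zeta\le1$. Then $G$ is a polynomial of degree at most $\nu$ in $z=1-\zeta\sin^2(\theta/2)$, and the absolute values of its coefficients sum to at most $(C/\zeta)^\nu$.*

*Proof.* Let $Q(\theta)=\prod_{\theta'\in\Theta\cap I}\sin(\lfloor1/\omega\rfloor(\theta-\theta'))$. On the middle half of $I$, each factor has modulus at least $|\theta-\theta'|/(\pi\omega)$. Averaging logarithms gives a point $\theta_*$ there with $|Q(\theta_*)|\ge(2\pi e)^{-k}\ge e^{-3k}$.

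Let $\Phi$ be the Dirichlet kernel of degree $\lceil500/\omega\rceil$, normalized by $\Phi(0)=1$. Then $|\Phi|\le1$ everywhere, and $|\Phi|\le\pi/500<e^{-5}$ at circular distance at least $\omega/2$ from zero. Put
$$G_0(\theta)=e^{3k}Q(\theta)\Phi(\theta-\theta_*)^k,\qquad G(\theta)=G_0(\theta)+G_0(-\theta).$$
The function $G_0$ vanishes on $\Theta\cap I$. Its modulus is at least one at $\theta_*$, and at most $e^{-2k}$ on $[-\pi,0]$ and on $[0,\pi]\setminus I$. This proves the first claims.

Write $G$ as a combination of Chebyshev polynomials in $\cos\theta$, with coefficients of modulus at most $4e^{3k}$. The coefficients of the $i$th Chebyshev polynomial have absolute sum at most $3^i$. Those of $\cos\theta=1-2(1-z)/\zeta$ have absolute sum at most $4/\zeta$. The total is at most $8e^{3k}(12/\zeta)^\nu$, and $k\le\nu$. ∎

**Proof of Theorem 3.4, part 2.** Let $m=|\Gamma|$, and let $R_0$ be a large constant.

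*Case $R\le R_0$.* Here $m\le c\ln d/\ln\ln d$. Split the units into $m+1$ nearly equal groups with rates $\frac12+\frac i{2m}$, $0\le i\le m$, and take
$$b(t)=e^{-t/2}\prod_{\gamma\in\Gamma}\big(e^{-t/(2m)}-e^{-t_\gamma/(2m)}\big).$$
This bias vanishes at every tier time, and its coefficients have absolute sum at most $2^m\le d^{1/8}$.

On $[0,t_+]\subset[0,2\ln(1/a)]$, each factor of the product has modulus at least $a|t-t_\gamma|/(2m)$. The interval $g^{-1}([2a,1-2a])$ has length at least $1/2$. Averaging logarithms gives a point in it with $|b|\ge(c/m)^m\ge d^{-1/16}$. By (12), $K\ge cd^{1/8}$.

*Case $R>R_0$.* By averaging, some $\alpha\in[1/3,2/3]$ has at most $60m\ln R/R$ tiers within distance $10\ln R/R$. Put $S=90n$ and $\nu=\lfloor\epsilon n\rfloor$, with a small constant $\epsilon$ to be fixed below. The mask consists of:

- groups of size $\lceil\sqrt d\rceil$ with rates $1/R+i/S$, for $0\le i\le\nu$;
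- $\lfloor\alpha d\rfloor$ further units with rate $1/R$;
- all remaining units, with rate $1$.

The groups hold at most a $1/R$ fraction of the units. Hence
$$|g(t)-\alpha|\le10\ln R/R\qquad\text{for }t\in[\ln R,9\ln R].$$
This time window contains at most $60m\ln R/R$ tier times. For large $R_0$, its capacities lie in $[1/4,3/4]\subset[2a,1-2a]$.

Put $H=\min\{S,R\ln(1/a)\}$ and $\zeta=H/S$. Then $U\le H\le CU$, $H\ge90\ln R$ and $1/\zeta\le90\xi$. For $0\le t\le R\ln(1/a)$, which includes all tier times, define $\theta(t)\in[0,\pi]$ by
$$e^{-t/S}=1-\zeta\sin^2(\theta(t)/2).$$
For $t\le9\ln R\le H/10$, we have $1.9\sqrt{t/H}\le\theta(t)\le2.1\sqrt{t/H}$. With $\omega=\sqrt{\ln R/H}$, the image of the window therefore contains $I=[3\omega,5\omega]$.

Let $k=\lfloor\nu\omega/502\rfloor$. By (10),
$$n\omega\asymp n\sqrt{\ln R/U}=m_*\ln R/R,\qquad n\sqrt{\ln R/U}\ge c\sqrt{\ln d}.$$
Also $\nu\ln(C/\zeta)\le C\epsilon n(1+\ln\xi)=C\epsilon\ln d$. Fix $\epsilon$ so that this is at most $\frac18\ln d$. Then $k\ge c\sqrt{\ln d}$, and $k\ge60m\ln R/R$ whenever $m/m_*$ is at most a small constant.

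Apply Lemma D.1 with $\Theta=\{\theta(t_\gamma):\gamma\in\Gamma\}$, and write $G=P(z)$. The groups realize the bias $b(t)=e^{-t/R}P(e^{-t/S})$, whose coefficients have absolute sum at most $d^{1/8}$. Its modulus is at most $2e^{-2k}$ at every tier time, and at least $1/4$ somewhere in the window. By (12),
$$K\ge c\,(e^{-2k}+d^{-1/8})^{-2}\ge\exp(c\sqrt{\ln d}).\qquad∎$$

**Proof of Theorem 4.1, part 2.** Let $\nu=\lfloor\epsilon\ln d\rfloor$, with $\epsilon$ so small that the coefficient bound of Lemma D.1 for $\zeta=1$ is at most $d^{1/8}$.

For every power $S$ of $16$ in $[R^{0.4},R^{0.6}]$, include groups of size $\lceil\sqrt d\rceil$ with rates $1/R+i/S$, for $0\le i\le\nu$. These rates are at most one because $R\ge\ln^3d$. Give the remaining $d'=d-o(d)$ units the rates $R^{-j/d'}$, $1\le j\le d'$. This mask does not depend on $\Gamma$.

Uniformly for $s\in[1/3,2/3]$, we have $g(R^s)=1-s+o(1)$. The windows $[S/4,4S)$ are disjoint, there are at least $c\ln R$ of them, and their capacities lie in $[1/4,3/4]$. If $|\Gamma|\le c\ln d\ln R$ with $c$ small, one window contains at most $k=\lfloor\nu/1004\rfloor$ tier times.

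For that window, define $\theta(t)\in[0,\pi]$ by $e^{-t/S}=1-\sin^2(\theta(t)/2)$. The image of the window contains $I=[1,2]$. Apply Lemma D.1 with $\omega=1/2$ and $\zeta=1$, and take $b(t)=e^{-t/R}P(e^{-t/S})$ as before. By (12), $K\ge c(e^{-2k}+d^{-1/8})^{-2}\ge d^c$. ∎

## E PROOF OF PROPOSITION 3.3

Here $v_j=x_j$, $y=1$, and we may take $h\le1/d$. Constants may also depend on $R$, $\Gamma$ and $B$.

For part 1, split the units into $m=|\Gamma|$ nearly equal groups with fixed distinct rates $\mu_i\in[1/2,1]$, and take $h=1/d$. As $d\to\infty$, the tier times converge to distinct limits. A nonzero combination of $m$ distinct real exponentials has at most $m-1$ real zeros, so the limiting matrix $(e^{-\mu_it_\gamma})$ is invertible. The system
$$\sum_ic_ie^{-\mu_it_\gamma}=1\qquad(\gamma\in\Gamma)$$
therefore has a solution that stays bounded. Dividing $c_i$ equally within group $i$ gives $\|x\|_1=O(1)$ and $\|x\|_2=O(d^{-1/2})$. Lemma A.3 gives $\Lambda=O(1/d)$.

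For part 2, apply Lemma B.2 to two tiers in $[a,1-a]$. Here $\Delta\ge cd$ and $w_j(t)\ge c$, so $\|x\|_2^2\le C/d$ and $\|x\|_1\le C$. Thus
$$b(t)=\int e^{-\lambda t}\,d\mu(\lambda)-1$$
for a signed measure $\mu$ on $[1/R,1]$ of total variation at most $C$. The interval $g^{-1}([2a,1-2a])$ has length at least $1/2$ and lies in $[0,R\ln(1/a)]$.

Suppose that $\sup|b|$ on this interval tended to zero along a sequence of instances. Pass to a subsequence along which the intervals converge and the measures converge weakly-$*$. The limit of $b$ is analytic and vanishes on an interval, yet it tends to $-1$ as $t\to\infty$. This is impossible.

Hence $\sup|b|$ on the interval is bounded below by a positive constant. By Lemma A.3, $\sqrt{L(\gamma)}=|b(t_\gamma)|+O(d^{-1/2})$ uniformly in $\gamma$, which proves the claim. ∎
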